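# Exact almost sure rates for recursive uniform-kernel density estimates with on-line bandwidths under (α, β)-mixing conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recursive estimates of the joint and conditional densities of a stationary $(\alpha,\beta)$-mixing process, $0<\beta<1$, with mixing coefficients $O(n^{-a})$. The kernel is uniform. The bandwidths are nonincreasing and of order $h_n=n^{-b/d}$, $0<b<1$, and they may be chosen from the data as these arrive. The worst almost sure order of the stochastic error at a point, over all such processes and choices, is $(nh_n^d)^{-1/2}$ times $(\log\log n)^{1/2}$, $(\log\log n)^{3/4}$ or $(\log n)^{3/4}$, according as $a$ is greater than, equal to or less than $\min\{\beta,\frac12\}(1-b)/(1+b)$. The last bound holds simultaneously for all such bandwidth sequences as soon as $\sum\rho(2^k)<\infty$.

*recursive density estimate * data-driven bandwidth * $(\alpha,\beta)$-mixing * critical mixing rate * lower layers*

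## 1. Introduction

A recursive kernel estimate uses each observation once, with the bandwidth in force when that observation arrives. For independent data Wegman and Davies (1979) proved a law of the iterated logarithm for such estimates. Rates for dependent data were given by Masry and Györfi (1987) and Masry (1989). Cai (1991) came within an arbitrarily small power of $\log\log n$ of the independent rate for $(\alpha,\beta)$-mixing processes. For polynomial bandwidths he needed only logarithmic decay of the mixing coefficients. Huang, Chen and Wu (2014) later obtained sharp laws of the iterated logarithm under a predictive dependence condition.

These results concern deterministic bandwidths. Data-driven choices are covered, for independent observations, by the uniform-in-bandwidth theory of Einmahl and Mason (2005) for nonrecursive estimates. Comte and Marie (2020) select the bandwidths of the recursive estimate from a one-parameter family.

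We ask how far Cai's rates extend when the bandwidths remain nonincreasing but are chosen on line. For independent scalar data and predictable bandwidths the error is a normalized martingale, and nothing is lost. Under mixing we answer the question exactly for the uniform kernel and polynomial bandwidths. The extension fails under logarithmic mixing, and even under slow polynomial mixing. There is a critical exponent, which is not symmetric in $\alpha$ and $\beta$, and at this exponent a third rate appears.

The power $\frac34$ comes from the discrepancy of independent points with respect to lower layers (Shor, 1986; Rhee and Talagrand, 1988; Leighton and Shor, 1989). Our main tool is a version of the upper bound in that theory for $\rho$-mixing sequences, which can be restricted to any number of fine scales. The decomposition of a curve by scales follows Leighton and Shor; see also Otto, Palmieri and Wagner (2025). Those arguments use exponential bounds for independent variables, which we replace by a renormalization argument.

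Let $\{X_j;j\ge1\}$ be real and stationary. Fix $1\le i_1<\dots<i_d$, and suppose that $X_j^*=(X_{j+i_1},\dots,X_{j+i_d})$ has a density $f_d$. For $1\le p<d$, let $f_p^*$ be the density of its first $p$ coordinates, and put $f(x_2|x_1)=f_d(x)/f_p^*(x_1)$ for $x=(x_1,x_2)$. Section 2 contains the results, the lemmas and the maximal inequality. Section 3 contains the proofs.

## 2. Main results

Write $|\cdot|$ for the maximum norm. Fix $0<b<1$, put $h_j=j^{-b/d}$, and let $\mathscr H$ be the set of nonincreasing sequences $H=\{H_j\}$ with $h_j/4\le H_j\le4h_j$. For a given $x$, put $F(h)=P\{|X_1^*-x|\le h\}$ and

$$\hat f_n(x;H)=\frac1n\sum_{j=1}^n\frac{1\{|X_j^*-x|\le H_j\}}{(2H_j)^d},\qquad \bar f_n(x;H)=\frac1n\sum_{j=1}^n\frac{F(H_j)}{(2H_j)^d}.\tag{2.1}$$

For deterministic $H$ we have $\bar f_n=E\hat f_n$. The normalized stochastic error is

$$\Delta_n(H)=(nh_n^d)^{1/2}\,|\hat f_n(x;H)-\bar f_n(x;H)|.$$

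Let $\mathscr F_i^k=\sigma(X_i,\dots,X_k)$. An *on-line rule* is a random sequence $H$, almost surely in $\mathscr H$, such that each $H_j$ is $\mathscr F_1^{j+i_d}$-measurable.

For $\alpha+\beta=1$, let $\lambda(n)$ be the least constant such that

$$|E\xi\eta-E\xi E\eta|\le\lambda(n)\|\xi\|_{1/\alpha}\|\eta\|_{1/\beta}$$

for all $k$, all $\mathscr F_1^k$-measurable $\xi$ and all $\mathscr F_{k+n}^\infty$-measurable $\eta$. The process is $(\alpha,\beta)$-mixing if $\lambda(n)\to0$. We assume $0<\beta<1$ throughout. By duality, the definition is equivalent to

$$\|E(\eta|\mathscr F_1^k)-E\eta\|_{1/\beta}\le\lambda(n)\|\eta\|_{1/\beta}.\tag{2.2}$$

The coefficient for $\alpha=\beta=\frac12$ is denoted by $\rho(n)$. By interpolation (Bradley and Bryc, 1985; Cai, 1991, Lemma 2.2),

$$\rho(n)\le4\lambda^{\gamma/2}(n),\qquad\gamma=\min\{\alpha^{-1},\beta^{-1}\}.\tag{2.3}$$

### 2.1. Joint density estimators

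For $a>0$ put

$$\kappa=\min\{\beta,\tfrac12\},\qquad a^*=\kappa\,\frac{1-b}{1+b},\qquad R_n=\begin{cases}(\log\log n)^{1/2},&a>a^*,\\(\log\log n)^{3/4},&a=a^*,\\(\log n)^{3/4},&a<a^*.\end{cases}$$

**Theorem 2.1.** *Let $a>0$.*

(a) *If $\lambda(n)=O(n^{-a})$ and $f_d$ is continuous at $x$, then every on-line rule satisfies $\Delta_n(H)=O(R_n)$ almost surely.*

(b) *There exist a stationary process with $\lambda(n)=O(n^{-a})$ and $f_d\in C_c^\infty$, and an on-line rule, such that at $x=0$*

$$\limsup_{n\to\infty}\Delta_n(H)/R_n>0$$

*almost surely. In this rule $H_j$ depends only on $X_1,\dots,X_{j-1}$.*

**Theorem 2.2.** *If $\sum_k\rho(2^k)<\infty$ and $f_d$ is continuous at $x$, then almost surely*

$$\sup_{H\in\mathscr H}\Delta_n(H)=O(\log^{3/4}n).$$

**Remark 2.1.** For deterministic bandwidths, Theorem 2.1(b) of Cai (1991) gives $\Delta_n=o((\log\log n)^{(1+\delta)/2})$ for every $\delta>0$. This extends to all on-line rules when $a>a^*$. When $a=a^*$ it extends exactly for $\delta>\frac12$, and when $a<a^*$ it extends for no $\delta$.

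For our bandwidths Cai's mixing condition is $\lambda^\gamma(n)=O(\log^{-\tau}n)$, $\tau>5$. By (2.3) and the two theorems, the worst order of $\Delta_n$ under that condition is exactly $\log^{3/4}n$. It is the same for on-line rules as for bandwidths chosen with knowledge of the whole sample.

**Remark 2.2.** The jump of the kernel is essential to the factor $\log^{3/4}n$. Suppose instead that the kernel $K$ is Lipschitz with compact support. For $n<j\le2n$ write $H_j=v_jh_n$, and let $Z_j(v)$ be the centred version of $v^{-d}K((x-X_j^*)/(vh_n))$. The sets $\{j:v_j>v\}$ are initial segments. Hence the partial sums of $Z_j(v_j)$ are bounded by

$$\max_t\Big|\sum_{n<j\le t}Z_j(\tfrac18)\Big|+\int_{1/8}^4\max_t\Big|\sum_{n<j\le t}Z_j'(v)\Big|\,dv.$$

Lemma 2.2 below then gives Theorem 2.2 with $\log^\varepsilon n$, for every $\varepsilon>0$. Note also that Theorem 2.1(b) describes the worst rule, and makes no claim about any particular selector in use.

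### 2.2. Conditional density estimator

Define $\tilde f_n(x_1;H)$ as in (2.1), using the first $p$ coordinates and the factor $(2H_j)^{-p}$. Put $\hat f_n(x_2|x_1;H)=\hat f_n(x;H)/\tilde f_n(x_1;H)$.

**Theorem 2.3.** *Let $h_n=n^{-1/(d+4)}$, so that $a^*=\min\{2\beta,1\}/(d+2)$. Suppose that $\lambda(n)=O(n^{-a})$, that $f_d$ and $f_p^*$ have bounded continuous second derivatives, and that $f_p^*(x_1)>0$. Then every on-line rule satisfies*

$$\hat f_n(x_2|x_1;H)-f(x_2|x_1)=O(n^{-2/(d+4)}R_n)$$

*almost surely. For every $a>0$ there are a process, a point and a rule satisfying these assumptions for which, almost surely, $O$ cannot be replaced by $o$.*

Below, $c$ and $C$ denote positive constants that may change from line to line. Let $\rho_*$ be the maximal correlation coefficients of the sequence $\{X_j^*\}$, and put

$$\bar\rho(g)=2\sum_{k\ge0:\,2^k>g/4}\rho_*(2^k).$$

In Lemmas 2.1–2.3 we assume $\sum\rho(2^k)<\infty$. Since $\rho_*(g)\le\rho(g-i_d)$ for $g>i_d$, we then have $\bar\rho(g)\to0$.

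**Lemma 2.1.** *Let $\sigma,\tau$ be random times defined on an event $A$. Suppose that $A\cap\{\sigma=t\}$ depends only on $\{X_j^*;j\le t\}$, and $A\cap\{\tau=t\}$ only on $\{X_j^*;j\ge t\}$. Then, for $g\ge1$,*

$$P(A\cap\{\tau-\sigma>g\})\le P(A)\{P(A)+\bar\rho(g)\}.$$

**Lemma 2.2.** *Let $|g_j|\le1$ and $P\{g_j(X_j^*)\ne0\}\le\delta\le1$ for $1\le j\le q$. Then, for every $1\le r<\infty$,*

$$\Big\|\max_{t\le q}\Big|\sum_{j\le t}\{g_j(X_j^*)-Eg_j(X_j^*)\}\Big|\Big\|_r\le C_r(1+q\delta)^{1/2}.$$

The next lemma is a dependent analogue of the linear growth of greedy lattice paths (see Martin, 2002). Write $\nabla^2z_i=z_{i+1}-2z_i+z_{i-1}$.

**Lemma 2.3.** *There is a $q_0$ with the following property. Take $M$ consecutive blocks of $q\ge q_0$ indices and an integer $T\ge M$. For $i\le M$ and $z,z'\in\{0,\dots,T\}$, let $\xi_i(z,z')\ge0$ be a function of the $X_j^*$ in block $i$, with $\|\xi_i(z,z')\|_r\le C_r$ for all $r<\infty$. Then, with probability at least $1-CT^{-3}$, all sequences $z_0,\dots,z_M$ in $\{0,\dots,T\}$ satisfy*

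$$\sum_{i=1}^M\xi_i(z_{i-1},z_i)\le C\Big\{T^{1/8}+\sum_{i=1}^{M-1}(1+|\nabla^2z_i|)^{3/4}\Big\}.$$

*Here $C$ depends only on $\{C_r\}$ and $\rho_*$.*

A *lower layer* is a subset of $[0,1]^2$ that is closed under decreasing either coordinate.

**Lemma 2.4.** *For $N$ independent uniform points in $[0,1]^2$, with $N$ large,*

$$E\sup_L|\#\{\text{points in }L\}-N\operatorname{area}(L)|\ge cN^{1/2}\log^{3/4}N,$$

*where $L$ ranges over the lower layers.*

**Proof.** See Shor (1986), or Dudley (1999, Section 12.4). □

We now state the maximal inequality. Let $f_d$ be continuous at $x$, and choose $C_0$ with $F(4h_n)\le C_0n^{-b}$ for all $n$. Let $n$ be a large power of two, and put

$$m=C_0n^{1-b},\qquad V_j=F(|X_{n+j}^*-x|),\qquad\mathscr G_j=\mathscr F_1^{n+j+i_d}.$$

The $V_j$ are uniform on $[0,1]$. For $u:[0,1]\to[0,1]$ define

$$S(u)=\sum_{j=1}^n\Big[1\Big\{V_j\le\frac mn u(j/n)\Big\}-\frac mn u(j/n)\Big].$$

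Let $S_B(u)$ be the same sum restricted to $j/n\in B$.

Let $\mathscr U$ be the set of nonincreasing functions $u:(-\infty,1]\to[0,1]$ that equal $1$ on $(-\infty,0]$. The *cells of level $k$* are the intervals $B_i=((i-1)2^{-k},i2^{-k}]$, $1\le i\le2^k$. The delayed approximation $u^{[k]}$ is the function equal to $2^{-k}\lceil2^ku((i-2)2^{-k})\rceil$ on $B_i$.

**Theorem 2.4.** *Let $1\le4^k\le m$ and $J=\log_2(2m4^{-k})$.*

(a) *If $\sum_i\rho(2^i)<\infty$, then with probability at least $1-C\log^{-3}n$,*

$$\sup_{u\in\mathscr U}|S(u)-S(u^{[k]})|\le Cm^{1/2}\{J^{3/4}+2^{-7k/8}\log^{1/8}n\}.\tag{2.4}$$

(b) *Suppose that $\lambda(g)=O(g^{-a})$ and $2^k\ge2\log^{12}n$. Let $U$ be a random element of $\mathscr U$ such that each $U(j/n)$ is $\mathscr G_j$-measurable. Then*

$$P\{|S(U^{[k]})|>C(m\log\log n)^{1/2}\}\le C\log^{-3}n+C2^{k\kappa}(2^k/n)^a\log n.\tag{2.5}$$

*The constants do not depend on $n$, $k$ or $U$.*

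## 3. Proofs

We use the inequalities of Burkholder (1966) for a martingale $\{M_t\}$ with square function $\mathcal S$:

$$yP\{\mathcal S>y\}\le C\sup_t\|M_t\|_1,\qquad\|\mathcal S\|_r\asymp\sup_t\|M_t\|_r\quad(1<r<\infty).$$

**Proof of Lemma 2.1.** Given $t-s>g$, take the largest $k$ for which the dyadic intervals $I\ni s$ and $I'\ni t$ of length $2^k$ are neither equal nor adjacent. Then $I'$ is the second or third interval after $I$, so $2^k>g/4$. The distinct products $I\times I'$ obtained in this way are disjoint, and

$$P\{\sigma\in I,\tau\in I'\}\le P\{\sigma\in I\}P\{\tau\in I'\}+\rho_*(2^k)\big(P\{\sigma\in I\}P\{\tau\in I'\}\big)^{1/2}.$$

The first terms add up to at most $P(A)^2$. For each $k$, the square roots add up to at most $2P(A)$, by the Cauchy–Schwarz inequality. □

**Proof of Lemma 2.2.** First let $q\delta\le2$, and let $N$ count the nonzero terms $g_j(X_j^*)$. On $\{N\ge t\}$, let $\sigma$ and $\tau$ be the positions of the $t$-th such term from the left and from the right. Lemma 2.1 gives

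$$P\{N\ge3t\}\le\{2/t+\bar\rho(t)\}P\{N\ge t\}.$$

The factor in braces tends to zero, so every moment of $N$ is bounded uniformly.

In general, form $M\le1+q\delta$ blocks of length at most $\lceil1/\delta\rceil$, with centred sums $\xi_i$. For centred variables whose maximal correlation coefficients are bounded by $\rho_*$, and for $r>2$, Theorem 1.1 of Shao (1995) states that

$$E\max_{t\le M}\Big|\sum_{i\le t}\xi_i\Big|^r\le CM^{r/2}e^{C\sum_k\rho_*(2^k)}\max_i\|\xi_i\|_2^r+CMe^{C\sum_k\rho_*^{2/r}(2^k)}\max_i\|\xi_i\|_r^r,$$

where $0\le k\le\log_2M$. The second exponential is $M^{o(1)}$, so the right side is $O(M^{r/2})$. The maxima within blocks add $O(M^{1/r})$ to the norm. □

**Proof of Lemma 2.3.** Regard $(i,z_{i-1},z_i)$ as a vertex of weight $\xi_i(z_{i-1},z_i)$. Give the edge from it to $(i+1,z_i,z_{i+1})$ the length $(1+|\nabla^2z_i|)^{3/4}$. We need two facts, for an integer $L\ge1$.

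First, a path of length less than $L$ has at most $L$ vertices. Along it the slope $z_i-z_{i-1}$ changes by at most $L^{4/3}$, and $z_i$ stays within $L^{7/3}$ of its linear extrapolation. So such paths reach at most $9L^5$ vertices from a given vertex.

Second, a path of length $\ell$ can be cut into at most $1+\ell/L$ pieces of length less than $L$. To see this, extend each piece as far as possible and omit the edge that follows it.

Put $L_{s+1}=L_s^2$ and $c_{s+1}=c_s+2L_s^{-1/4}$, where the integer $L_0$ is large. The $c_s$ are bounded. Call a path *$s$-heavy* if its length is less than $L_s$ and its weight exceeds $c_sL_s$. We claim that, for every vertex $v$,

$$P\{\text{an $s$-heavy path starts at }v\}\le L_s^{-96}.\tag{3.1}$$

For $s=0$ this follows from Markov's inequality if $c_0$ is large.

Assume (3.1) for $s$, and write $L=L_s$. Let $W$ be the set of vertices reached from $v$ by paths of length less than $L^2$, so that $|W|\le9L^{10}$. Let $A_t$ be the event that there are $2^t$ $s$-heavy paths starting in $W$ and occupying successive ranges of blocks, with an unused block between each path and the next.

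Choose $q_0$ and $L_0$ so that $\bar\rho(q_0)$ and $9L_0^{-86}$ are at most $2^{-801}$. Then $P(A_0)\le2^{-801}$. On $A_t$, let $\sigma$ be the earliest time at which such a family ends, and $\tau$ the latest time at which one begins. Since $A_{t+1}\subset\{\tau-\sigma>q\}$, Lemma 2.1 gives $P(A_{t+1})\le2^{-800}P(A_t)$.

Take $t$ with $2^t\le L^{1/4}<2^{t+1}$. Then $P(A_t)\le L^{-200}$. By the moment bounds, if $L_0$ is large, the probability that some weight in $W$ exceeds $L^{1/2}$ is also at most $L^{-200}$.

Suppose that neither event occurs. A path from $v$ of length less than $L^2$ has at most $L$ pieces. Fewer than $2^{t+1}$ of them are $s$-heavy, since otherwise every second heavy piece would give $A_t$. Its weight is therefore at most

$$c_sL^2+2L^{1/4}L^{3/2}=c_{s+1}L^2.$$

This proves (3.1) for $s+1$.

For large $T$, choose $s$ with $T^{1/16}<L_s\le T^{1/8}$. There are at most $4T^3$ vertices, so with probability at least $1-4T^{-3}$ no path is $s$-heavy. Cutting the given path into pieces completes the proof. Bounded $T$ is covered by increasing $C$. □

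**Proof of Theorem 2.4.** (a) Put $\eta=1/\lfloor J^{1/2}\rfloor$, and let $\bar k$ be the largest integer with $4^{\bar k}\le m\eta$. Since $2^{J-1}\ge J^{1/2}$, we have $k\le\bar k\le k+(J-1)/2$.

*One level.* Fix $k\le r\le\bar k$, and put $\delta_r=\eta2^{-r}$ and $\sigma_r=2^{-r}(m\eta)^{1/2}\ge1$. Call a $[0,1]$-valued function $\phi$ *admissible* if, on each cell of level $r$, it linearly interpolates three values in $\delta_{r+1}\mathbb Z$ placed at the ends and the midpoint. Jumps between cells are allowed.

For integers $0\le z,z'\le1/\delta_r$, let $\ell$ be the affine function on $B_i$ going from $z\delta_r$ to $z'\delta_r$. Put $e=\sup_{B_i}|\phi-\ell|/\delta_r$, a multiple of $\frac12$. By Lemma 2.2,

$$\|S_{B_i}(\phi)-S_{B_i}(\ell)\|_t\le C_t\sigma_r(1+e)^{1/2}.$$

For each $e$ there are $O((1+e)^3)$ possible restrictions of $\phi$ to $B_i$. Summing $t$-th moments with $t>24$ shows that

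$$\zeta_i(z,z')=\max_\phi\frac{|S_{B_i}(\phi)-S_{B_i}(\ell)|}{\sigma_r(1+e)^{2/3}}$$

has uniformly bounded moments of every order.

Apply Lemma 2.3 to $\zeta_i^9$ with $T=\lceil2^r\log n\rceil$, giving weight zero to heights above $1/\delta_r$. The blocks have length $n2^{-r}\ge nm^{-1/2}\ge q_0$.

For $u\in\mathscr U$ put $z_i=\lfloor u(i2^{-r})/\delta_r\rfloor$, and let $u_r$ interpolate the values $z_i\delta_r$ linearly. Young's inequality gives $\zeta(1+e)^{2/3}\le\zeta^9+(1+e)^{3/4}$. Hence, outside one event of probability $C\log^{-3}n$,

$$|S(\phi)-S(u_r)|\le C(m\eta)^{1/2}2^{-r}\Big\{\sum_i(1+e_i)^{3/4}+\sum_i|\nabla^2z_i|^{3/4}+(2^r\log n)^{1/8}\Big\}\tag{3.2}$$

for all $r\in[k,\bar k]$, all $u$ and all admissible $\phi$. Here $e_i=\sup_{B_i}|\phi-u_r|/\delta_r$.

*Summation over levels.* Let $s_r$ equal $2^r\{u((i-1)2^{-r})-u(i2^{-r})\}$ on $B_i$. This is a nonnegative dyadic martingale on $(0,1]$ with mean at most one. Put

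$$\partial_r=s_r-s_{r-1},\qquad\Theta_r=\int_0^1|\partial_r/\eta|^{3/4}.$$

The weak type inequality gives $\int(\sum_r\partial_r^2)^{3/8}\le C$. By Hölder's inequality, a sum over any set of at most $2J$ levels satisfies

$$\sum_r\Theta_r\le C\eta^{-3/4}J^{5/8}\le CJ.\tag{3.3}$$

The jump of $s_r$ at $i2^{-r}$ is at most the sum of the values $|\partial_t|$ on those cells of levels $1\le t\le r$ that have this point as an endpoint. Each cell has two endpoints, and rounding changes a second difference by at most $2$. Therefore

$$2^{-r}\sum_i|\nabla^2z_i|^{3/4}\le2+2\sum_{t=1}^r2^{t-r}\Theta_t.$$

By (3.3), these quantities add up to at most $CJ$ over $k\le r\le\bar k$.

For $\phi=u_{r+1}$ we have $e_i\le2+|\partial_{r+1}|/\eta$ on $B_i$. Now sum (3.2) over $r$ and use $\eta^{1/2}J\le CJ^{3/4}$. This bounds $|S(u_{\bar k})-S(u_k)|$ by the right side of (2.4).

*The two ends.* At level $k$ take $\phi=u^{[k]}$. At level $\bar k$ take the step functions $\phi^-\le u\le\phi^+$ obtained by rounding the endpoint values of $u$ on each cell outwards to $\delta_{\bar k}\mathbb Z$. In all three cases monotonicity gives $\sum_ie_i\delta_r\le C$, so that

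$$2^{-r}\sum_i(1+e_i)^{3/4}\le C\eta^{-3/4}\le CJ.$$

Thus (3.2) again gives the required bound. Finally,

$$S(\phi^-)-Cm2^{-\bar k}\le S(u)\le S(\phi^+)+Cm2^{-\bar k},$$

and $m2^{-\bar k}\le2m^{1/2}J^{1/4}$. This proves (2.4).

(b) At a level $r\le k$, write $N=2^r$, $q=n/N$ and $Y_i(z)=S_{B_i}(z/N)$ for $z=0,\dots,N$. Let $E_i$ denote conditional expectation given $\mathscr G_{(i-2)q}$. The variables $Y_i(z)$ lie at distance at least $q/2$ from this $\sigma$-field, and the value of $U^{[r]}$ on $B_i$ is measurable with respect to it. Since $N^2\le m$, Lemma 2.2 gives

$$\|Y_i(z')-Y_i(z)\|_t\le C_t(m|z'-z|)^{1/2}/N.\tag{3.4}$$

*The first level.* Choose $r=k_0$ with $\log^{12}n\le N<2\log^{12}n$. Put $\theta=(\log\log n/m)^{1/2}$ and $\bar Y_i(z)=Y_i(z)1\{|\theta Y_i(z)|\le1\}$. By (3.4) with $t=6$, no variable is changed by this truncation, except with probability $C\log^{-3}n$. Also

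$$Ee^{\theta\bar Y_i(z)}\le1+2\theta^2EY_i(z)^2\le1+C(\log\log n)/N.$$

Outside an event of probability $CN^3\rho(q/2)$, every $E_ie^{\theta\bar Y_i(z)}$ is within $1/N$ of its mean. By (2.3), this probability is $O(\log^{-3}n)$.

Let $\bar Y_i$ be the variable selected by $U^{[k_0]}$. The product of $e^{\theta\bar Y_i}/E_ie^{\theta\bar Y_i}$ over the indices $i$ of one parity has mean one. Apply Markov's inequality for both parities and both signs of $\theta$. We obtain

$$P\{|S(U^{[k_0]})|>C(m\log\log n)^{1/2}\}\le C\log^{-3}n.\tag{3.5}$$

*The later levels.* For $k_0<r\le k$, let $z_i/N\le z_i'/N$ be the values of $U^{[r]}$ and $U^{[r-1]}$ on $B_i$. Both are $\mathscr G_{(i-2)q}$-measurable, and

$$z_i'-z_i\le N\{U((i-4)/N)-U((i-2)/N)\}+2.$$

Hence $\sum_i(z_i'-z_i)\le4N$. Put $\Gamma_i=Y_i(z_i')-Y_i(z_i)$. By (3.4) with $t=12$,

$$E\sum_i\Gamma_i^2\le4N\,E\max_{i,\,z<z'}\frac{(Y_i(z')-Y_i(z))^2}{z'-z}\le CmN^{-1/2}.$$

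The variables $\Gamma_i-E_i\Gamma_i$ of one parity are orthogonal, so

$$E\Big|\sum_i(\Gamma_i-E_i\Gamma_i)\Big|\le Cm^{1/2}N^{-1/4}.\tag{3.6}$$

We bound the conditional expectations in two ways. At most $4N$ of the $N^2$ increments $Y_i(z+1)-Y_i(z)$ are selected. Hölder's inequality, (2.2) and (3.4) give

$$E\sum_i|E_i\Gamma_i|\le C(4N)^\alpha N^{2\beta}\lambda(q/2)\,m^{1/2}/N\le CN^\beta q^{-a}m^{1/2}.\tag{3.7}$$

Alternatively, $[z_i,z_i']$ is a union of at most two dyadic intervals from each of $r+1$ generations. Let $Y_{i,I}$ be the increment of $Y_i$ over $I$. For $I$ ranging over one generation, Khintchine's inequality, (2.2) and Lemma 2.2 give

$$E\Big(\sum_I(E_iY_{i,I})^2\Big)^{1/2}\le C\lambda(q/2)\max_{\varepsilon_I=\pm1}\Big\|\sum_I\varepsilon_IY_{i,I}\Big\|_{1/\beta}\le Cq^{-a}(m/N)^{1/2}.$$

Therefore

$$E\sum_i|E_i\Gamma_i|\le C(r+1)N^{1/2}q^{-a}m^{1/2}.\tag{3.8}$$

Add (3.6) to the smaller of (3.7) and (3.8), and sum over $r$:

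$$E|S(U^{[k]})-S(U^{[k_0]})|\le Cm^{1/2}\{\log^{-3}n+2^{k\kappa}(2^k/n)^a\log n\}.$$

Markov's inequality and (3.5) now give (2.5). □

**Proof of Theorems 2.2 and 2.1(a).** Put $Z_j=1\{|X_j^*-x|\le H_j\}-F(H_j)$. Then

$$\Delta_n(H)=2^{-d}n^{-(1+b)/2}\Big|\sum_{j\le n}H_j^{-d}Z_j\Big|.\tag{3.9}$$

Since $H$ is monotone, summation by parts reduces the assertions to

$$\max_{t\le n}\Big|\sum_{j=n+1}^{n+t}Z_j\Big|=O(m^{1/2}R_n)\tag{3.10}$$

along powers of two. For Theorem 2.2 we need this uniformly in $H$, with $\log^{3/4}n$ in place of $R_n$.

Outside a null set independent of $H$, the sum in (3.10) equals $S(u)$, where $u\in\mathscr U$ satisfies

$$u(j/n)=(n/m)F(H_{n+j})1\{j\le t\},\qquad1\le j\le n.$$

Take $k=0$ in (2.4). Then $u^{[0]}=1$, and Lemma 2.2 gives $|S(1)|\le m^{1/2}\log^{1/8}n$ except with probability $C\log^{-3}n$. The Borel–Cantelli lemma proves Theorem 2.2. By (2.3), it also proves Theorem 2.1(a) for $a<a^*$.

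For an on-line rule, let $t$ be the first time the absolute value of the sum exceeds a prescribed level, or $n$ if there is no such time. The resulting $u$ is adapted, so both parts of Theorem 2.4 apply. If $2^k\asymp m^{1/2}/A$, then

$$2^{k\kappa}(2^k/n)^a\asymp n^{(a^*-a)(1+b)/2}A^{-\kappa-a}.$$

For $a>a^*$ take $A=1$, so that $J=O(1)$. For $a=a^*$ take $A=(\log n)^{4/\kappa}$, so that $J=O(\log\log n)$. In both cases the maximum in (3.10) exceeds $Cm^{1/2}R_n$ with probability $O(\log^{-3}n)$. The Borel–Cantelli lemma completes the proof. □

**Proof of Theorem 2.1(b).** We treat $a\le a^*$ first. The process will occasionally announce the observations that are about to fall in a thin, randomly placed range of distances from $0$. Each announcement is divided into additive shares, as in secret sharing, so that it cannot be read across a gap.

*Step 1. The process.* Put $D=i_d$. Let $\psi$ and $\varphi$ be $C^\infty$ densities supported in $[-2,2]$ and $[3,4]$, with $\psi$ a positive constant on $[-1,1]$. For $y$ with density $\psi^{\otimes d}$, put $\Lambda(h)=-\log P\{|y|>h\}$. Thus $\Lambda(h)\sim(2\psi(0)h)^d$ as $h\to0$.

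For $j\in\mathbb Z$, take independent unit Poisson processes $\Pi_j$ on $(0,\infty)$, with first points $T_j$. Using independent auxiliary randomness, construct independent vectors $y_j$ with density $\psi^{\otimes d}$ and $\Lambda(|y_j|)=T_j$. We view $\Pi=\{\Pi_j\}$ as a Poisson process on $\mathbb Z\times(0,\infty)$.

Independently, toss a fair coin at each integer. Call $j$ a *slot* if its coin shows heads and the preceding $2D$ coins show tails. Let $\chi_j$ be the indicator of this event, and put $\pi=E\chi_j$. At each slot set $X_j^*=y_j$. The sites that remain unassigned are called *carriers*. Any $D+1$ consecutive sites contain a carrier.

For a small $\varepsilon>0$ and $l\ge l_0$, put

$$n_l=4^l,\qquad m_l=n_l^{1-b},\qquad\nu_l=\begin{cases}n_l^\varepsilon,&a<a^*,\\l^\varepsilon,&a=a^*.\end{cases}$$

Let $N_l$ be a power of two within a factor two of $(m_l/\nu_l)^{1/2}$, and put

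$$q_l=n_l/N_l,\qquad w_l=\Lambda(h_{n_l}),\qquad\delta_l=(w_l-w_{l+1})/(2N_l).$$

Then $q_l\delta_l\asymp\nu_l$ and $N_l^{-\kappa}q_l^a\asymp n_l^{(a-a^*)(1+b)/2}\nu_l^{(\kappa+a)/2}$. We may therefore choose $\varepsilon$ and $l_0$ so that

$$l^{-\beta}N_l^{-\kappa}\le Cq_l^{-a},\qquad\nu_l\le\min\{N_l,n_l^{2b}\},\qquad q_l\ge10D.\tag{3.11}$$

Take independent *marks* $I_{l,s}\in\{0,\dots,N_l\}$, $s\in\mathbb Z$, with $P\{I_{l,s}=i\}=(ln_lN_l)^{-1}$ for each $i\ge1$. The coins, the marks, $\Pi$ and the $y_j$ are called the *basic variables*. For $1\le i,k\le N_l$ define the rectangles

$$Q_{l,s,k}(i)=(s+kq_l,\,s+(k+1)q_l]\times(w_l-(i+k)\delta_l,\,w_l-(i+k-1)\delta_l].$$

The *message* $(l,s,k)$ consists of $I_{l,s}$ and, if this mark is nonzero, the restriction of $\Pi$ to $Q_{l,s,k}(I_{l,s})$, with time measured from $s$. Code it by a Borel injection as an element of $\mathbb R/\mathbb Z$.

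Give each carrier in $(s,s+kq_l]$ one *share* of this message. The shares are uniform on $\mathbb R/\mathbb Z$, subject only to their sum being the message. Given the basic variables, different messages are shared independently. Every proper subset of the shares of a message then consists of independent uniform variables.

The shares held by a carrier $t$ are indexed by $(l,t-s,k)$, which ranges over a countable set independent of $t$. They are independent and uniform. Let $X_t$ be their image under a fixed isomorphism, modulo null sets, onto $[3,4]$ with density $\varphi$. This defines a stationary process, from which the carriers and their shares can be read almost surely.

A window of $D$ sites misses at least one share of every message. Hence $f_d$ and $f_p^*$ are finite mixtures of products of $\psi$ and $\varphi$. They belong to $C_c^\infty$, and are positive constants on $[-1,1]^d$ and $[-1,1]^p$. Moreover, for $h\le1$,

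$$1\{|X_j^*|\le h\}=\chi_j1\{T_j\le\Lambda(h)\}.\tag{3.12}$$

Indeed, if no coordinate of $X_j^*$ is at a carrier, then all $d$ coordinates belong to one slot, which must be $j$.

*Step 2. The mixing rate.* Let $g\ge10D$. Let $\mathscr P_0$ and $\mathscr Q$ be generated by the basic variables with time index at most $g/2$ and greater than $g/2$, respectively. Let $\mathscr P$ be generated by $\mathscr P_0$ and the messages with $s+kq_l\le D$.

These messages have no share in $[g,\infty)$. Messages with $s\ge g-D-1$ are $\mathscr Q$-measurable and have no share in $(-\infty,0]$. Every other message has a share in $[1,g-1]$, so its remaining shares are independent uniform variables.

Consequently, given the basic variables, $\{X_t;t\le0\}$ and $\{X_t;t\ge g\}$ are independent. Their conditional laws are measurable with respect to $\mathscr P$ and $\mathscr Q$, respectively. Thus $\lambda(g)$ is at most the norm of the map

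$$\eta\mapsto E(\eta|\mathscr P)-E\eta\quad\text{on }L_{1/\beta}(\mathscr Q).$$

We bound this norm by using the fact that each region is revealed with small probability. Compare the $L_2$ revealment bounds of Schramm and Steif (2010).

Let $1<r\le2$, and let $\mathscr A_0,\dots,\mathscr A_N$ be independent $\sigma$-fields. Put $\eta_i=E(\eta|\mathscr A_0\vee\mathscr A_i)-E(\eta|\mathscr A_0)$. Let $\partial_i$ be the martingale differences of $\eta$ for the filtration $\mathscr A_0\vee\dots\vee\mathscr A_i$. By independence, $\eta_i=E(\partial_i|\mathscr A_0\vee\mathscr A_i)$. Hence

$$\sum_{i=1}^NE|\eta_i|^r\le N^{1-r/2}E\Big(\sum_i\partial_i^2\Big)^{r/2}\le CN^{1-r/2}E|\eta|^r.\tag{3.13}$$

A rectangle with $s+kq_l\le D$ extends beyond time $g/2$ only if $q_l\ge g/3$. For each $l$ this happens for at most $n_l$ values of $s$, each with a single value of $k$. Enumerate these messages. For $\eta\in L_r(\mathscr Q)$, let $M_t$ be its conditional expectation given $\mathscr P_0$ and the first $t$ of them. Then $M_0=E\eta$ and $M_\infty=E(\eta|\mathscr P)$.

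The marks of these messages are $\mathscr P_0$-measurable and independent of $\mathscr Q$. Fix the first $t-1$ marks, and consider only times beyond $g/2$. Let $\mathscr A_0$ be generated by $\Pi$ on the region already revealed. Let $\mathscr A_i$ be generated by $\Pi$ on the unrevealed part of the $i$-th possible rectangle of message $t$. These regions are disjoint.

The difference $M_t-M_{t-1}$ equals $\eta_i$ when the $t$-th mark is $i\ge1$, and zero otherwise. So (3.13) gives

$$E|M_t-M_{t-1}|^r\le C(ln_l)^{-1}N_l^{-r/2}E|\eta|^r.$$

Since $r\le2$, Burkholder's inequality allows us to add these bounds:

$$E|E(\eta|\mathscr P)-E\eta|^r\le C\sum_{l:\,q_l\ge g/3}l^{-1}N_l^{-r/2}\,E|\eta|^r.$$

If $\beta\ge\frac12$, take $r=1/\beta$. If $\beta<\frac12$, interpolate between $r=2$ and the bound $2$ on $L_\infty$. In both cases, (3.11) and the geometric growth of $q_l$ give

$$\lambda(g)^{1/\beta}\le C\sum_{l:\,q_l\ge g/3}l^{-1}N_l^{-\kappa/\beta}\le Cg^{-a/\beta}.$$

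*Step 3. The rule.* Put $H_j=h_j$ for $j\le n_{l_0}$. For $n_l<j\le n_{l+1}$ we specify $W_j=\Lambda(H_j)$.

Call $l$ *active* if $I_{l,s}\ne0$ for some $s\in(n_l,2n_l]$. If $l$ is inactive, put $W_j=w_l$. Otherwise take the first such $s$, and put $W_j=w_l$ for $j\le s+q_l$ and $W_j=w_{l+1}$ for $j>s+(N_l+1)q_l$.

On the time range of $Q_{l,s,k}(I_{l,s})$, let $\omega_j$ be the height of the lower edge of this rectangle. Choose nonincreasing $W_j\in[\omega_j,\omega_j+\delta_l]$ to maximize

$$G_k=\sum_j\{\Pi_j(\omega_j,W_j]-(W_j-\omega_j)\}.$$

It suffices to use the lower edge and the heights of the Poisson points, so a measurable maximizer exists.

Message $(l,s,k)$ can be read at time $s+kq_l$. Hence $H_j$ depends only on $X_1,\dots,X_{j-1}$. The rectangles descend as $k$ increases, and $h_{n_{l+1}}\le H_j\le h_{n_l}$. Thus $H\in\mathscr H$.

We next bound $EG_k$. Taking complements and reflecting the square shows that Lemma 2.4 also holds without the absolute value, with $c/2$ in place of $c$. Passing to a Poisson sample of mean $\mu$ changes the centring by $O(\mu^{1/2})$ in mean. Now spread the points of $\Pi_j$ uniformly over the time interval $(j-1,j]$. Raising a lower layer to its greatest height in each column loses no points and adds area at most $\delta_l$.

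Given the marks, the $G_k$ are therefore independent, and for large $l$,

$$EG_k\ge c\nu_l^{1/2}\log^{3/4}\nu_l,\qquad EG_k^2\le C\nu_l^2.$$

The second bound holds because $G_k$ lies between zero and the number of points in the rectangle. By (3.11), $N_l\nu_l^2\le Cm_l$. Hence

$$\sum_kG_k\ge cm_l^{1/2}\log^{3/4}\nu_l-O_P(m_l^{1/2}).\tag{3.14}$$

*Step 4. The error.* Condition on all the marks, and let $l$ be active. Outside the time ranges of the rectangles put $\omega_j=W_j$. The $\omega_j$ are now deterministic. By (3.12),

$$Z_j=\big[\chi_j1\{T_j\le\omega_j\}-\pi(1-e^{-\omega_j})\big]+\big[\chi_j1\{\omega_j<T_j\le W_j\}-\pi(e^{-\omega_j}-e^{-W_j})\big].$$

Sum over $n_l<j\le n_{l+1}$. The first brackets are centred and finitely dependent, and their sum has variance $O(m_l)$.

In the second brackets, replace the indicator by $\Pi_j(\omega_j,W_j]$ and the difference of exponentials by $W_j-\omega_j$. The two errors are at most $\Pi_j(\omega_j,\omega_j+\delta_l]1\{\Pi_j(0,w_l]\ge2\}$ and $\delta_lw_l$. By (3.11), their total has mean

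$$O(n_l\delta_lw_l)=O((m_l\nu_l)^{1/2}n_l^{-b})=O(m_l^{1/2}).$$

Finally replace $\chi_j$ by $\pi$. The $\chi_j$ are finitely dependent and independent of $\Pi$ and $W$, so this error has second moment $O(n_l\delta_l)=O(m_l)$. We have shown that

$$\sum_{n_l<j\le n_{l+1}}Z_j=\pi\sum_kG_k+O_P(m_l^{1/2}).\tag{3.15}$$

The levels are active independently, with probabilities at least $c/l$. So almost surely infinitely many are active. Also $\log^{3/4}\nu_l\asymp R_{n_l}\to\infty$. By (3.14) and (3.15), the conditional probability that the left side of (3.15) exceeds $cm_l^{1/2}R_{n_l}$ tends to one along the active levels. This event therefore occurs infinitely often, almost surely. Whenever it occurs, summation by parts gives

$$\max_{t\le n_{l+1}}\Big|\sum_{j\le t}H_j^{-d}Z_j\Big|\ge cn_l^{(1+b)/2}R_{n_l}.$$

By (3.9), this proves the assertion for $a\le a^*$.

*The case $a>a^*$.* Give the carriers independent values with density $\varphi$, and take $H_j=h_j$. The process is finitely dependent. By (3.12),

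$$h_j^{-d}Z_j=\chi_jh_j^{-d}\big(1\{|y_j|\le h_j\}-P\{|y_j|\le h_j\}\big)+(2\psi(0))^d(\chi_j-\pi).$$

Given the slots, the first terms are independent, centred and $O(j^b)$. Their sum up to $n$ has variance of order $n^{1+b}$, almost surely. Since $b<1$, Kolmogorov's law of the iterated logarithm applies to them. The second terms add up to $O((n\log n)^{1/2})$, which is negligible. The assertion follows from (3.9). □

**Proof of Theorem 2.3.** Here $b=d/(d+4)$, and $(nh_n^d)^{-1/2}=h_n^2=n^{-2/(d+4)}$. By Taylor's formula and the symmetry of the kernel, both centring terms differ from the corresponding densities by $O(n^{-1}\sum_{j\le n}h_j^2)=O(h_n^2)$.

Apply Theorem 2.2 in dimension $p$, with $bp/d$ in place of $b$. The stochastic error of $\tilde f_n$ is then $O((nh_n^p)^{-1/2}\log^{3/4}n)=o(h_n^2)$. Hence, almost surely,

$$\hat f_n(x_2|x_1;H)-f(x_2|x_1)=\frac{\hat f_n(x;H)-\bar f_n(x;H)}{f_p^*(x_1)+o(1)}+O(h_n^2).$$

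Since $R_n\to\infty$, the upper bound follows from Theorem 2.1(a), and its sharpness from the processes constructed for Theorem 2.1(b). □
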